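# An Unstable Range of Particle Numbers for Newton Steps with the Differentiable Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Differentiating a plug-and-play particle filter twice yields a Newton method for likelihood maximization. We ask whether this method improves as particles are added, and show that it need not. When the number of particles $J$ grows in proportion to the number of observations $T$, the gradient and Hessian estimates are governed by the mean and covariance of a Fleming–Viot process, and the Newton iterates converge to a random affine recursion. This recursion is stable when $J/T$ is small, where the algorithm resembles stochastic EM, and when $J/T$ is very large. With one parameter it is stable throughout. With two or more parameters and enough missing information, it diverges on an intermediate range of $J/T$, and neither a smaller step size nor annealing prevents this. We locate both ends of the range up to constant factors, and show that deleting one term of the Hessian removes it.

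**Keywords and phrases:** Sequential Monte Carlo, Newton's method, Fleming–Viot process, Lyapunov exponent.

## 1. Introduction

Tan [22, Algorithm 3] proposes to maximize the likelihood of a partially observed Markov process (POMP) by Newton steps. Both derivatives come from automatic differentiation (AD) of a particle filter, run with a fresh seed at each step. The iterates are expected to keep moving within the region of high likelihood. The analysis in [22] concerns a fixed data set and enough particles to make the derivatives accurate.

**The issue:** The experiments in [22] succeed with as few as ten particles for a hundred observations. The surviving trajectories then share most of their history. The Hessian estimate contains the sample covariance of their scores, so there is little reason for it to be accurate. If the method works for one reason with few particles and for another with many, what happens in between?

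**The role of the plug-and-play property:** Differentiating through a simulator treats its driving noise as the missing data. Such non-centered representations can have much more missing than observed information [19]. The ratio of the two turns out to decide the question.

### 1.1. Previous Literature

Poyiadjis et al. [20] study the path-space estimates of the score and Hessian, and show that the asymptotic variance of the former grows quadratically in $T$. Ścibior and Wood [21] recover both estimates by AD. Particle Hessians can be indefinite, and are often regularized or replaced [4, 11, 16]. Tan et al. [23] prove linear convergence to a neighborhood of the optimum for large $J$, with the eigenvalues of the Hessian clipped.

For $J$ proportional to $T$, Bérard et al. [1] prove a lognormal limit for the likelihood estimate. Koskela et al. [12] show that particle genealogies converge to Kingman's coalescent, on a random time scale defined through conditional merger probabilities. We need a deterministic time scale and the joint law of the scores carried by the genealogy. We obtain these by the moment method for Fleming–Viot processes [5, 7], together with the classical device of weighting individuals by their reproductive value.

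Kuśmierz and Toyoizumi [13] observe that noisy Hessians produce heavy-tailed Newton steps, and O'Leary-Roseberry et al. [18] study how such noise limits the step size. That noncommuting random matrices tend to expand vectors goes back to Furstenberg [8]. To our knowledge, neither the limit law of the particle Hessian in this regime nor a loss of stability caused by adding particles has been established before.

### 1.2. Our Contributions

We (1) find the joint limit law of the gradient and Hessian estimates in Theorem 3, (2) derive the limiting Newton recursion in Proposition 5, (3) analyze its stability in Theorem 9, and (4) give a remedy in Proposition 10.

Let $r$ be the smallest eigenvalue of the ratio of missing to observed information, and let $a\ge1$ be a model constant defined in Lemma 2. With at least two parameters, Theorem 9 gives the following picture.

| Number of particles | Limiting Newton recursion |
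|---|---|
| $J\le aT/C$ | stable |
| $CaT\le J\le r^2aT/C$ | diverges, however small the step size |
| $J\ge C(1+r)^2aT$ | stable |

Here $C$ depends only on the number of parameters and the condition number of the information ratio. Section 7 gives a simple model in which all three ranges occur.

## 2. Background

### 2.1. POMP Models with a Differentiable Simulator

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$ on a standard Borel space. For $\theta\in\Theta\subseteq\mathbb R^p$, the latent states in $\mathcal X\subseteq\mathbb R^d$ are

$$X_0=x_0,\qquad X_t=\psi(\theta,X_{t-1},\xi_t).$$

The log-weight $l_t=\log p(y_t^*\mid X_t,\theta)$ is a function of $\theta$ and $\xi_{1:t}$, and $\nabla$ denotes its total derivative in $\theta$ with the noise held fixed. The likelihood is $\mathcal L(\theta)=\mathbb E_\mu\exp(l_1+\dots+l_T)$, and $\ell=\log\mathcal L$.

At a parameter value $\phi$, let $\Pi_n$ be the law of the noise sequence with density proportional to $\exp(l_1+\dots+l_n)$, and let $\Pi=\Pi_T$. Put $S=\sum_{t\le T}\nabla l_t$ and $K=-\sum_{t\le T}\nabla^2l_t$. The identities of Fisher and Louis [15] read

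$$\nabla\ell(\phi)=\Pi(S),\qquad -\nabla^2\ell(\phi)=\Pi(K)-\operatorname{Cov}_\Pi(S).\tag{1}$$

### 2.2. The Particle Filter

We use the bootstrap filter at $\phi$ with multinomial resampling at every step, and identify each particle with the noise along its ancestral line. Let $\hat\pi_t$ be the empirical law of the $J$ prediction particles at time $t$, and let $\mathcal F_t$ be the history of the filter. For $0\le s<t$, with $l_0=0$, define the probability measures

$$\Phi_{s,t}\propto e^{l_s+\dots+l_{t-1}}\,\big(\hat\pi_s\otimes\mu^{\otimes(t-s)}\big),\qquad \Phi_t=\Phi_{t-1,t}.$$

Given $\mathcal F_{t-1}$, the particles at time $t$ are independent with law $\Phi_t$. The filter returns $\hat{\mathcal L}=\prod_t\hat\pi_t(e^{l_t})$ and the weighted law $\hat\Pi\propto e^{l_T}\hat\pi_T$.

We use two standard facts [6, Section 7.4]. For bounded log-weights and bounded $F$,

$$\mathbb E\big[\hat{\mathcal L}\,\hat\Pi(F)\big]=\mathcal L\,\Pi(F),\qquad \mathbb E\big|\hat\pi_t(F)-\Phi_{s,t}(F)\big|\le C_{t-s}\|F\|_\infty J^{-1/2}.\tag{2}$$

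The constant $C_{t-s}$ depends only on $t-s$ and the bound on the log-weights.

### 2.3. Newton Steps

The gradient and negative Hessian returned by AD are [22, equations (21)–(24)]

$$g=\hat\Pi(S),\qquad H=\hat\Pi(K)-\operatorname{Cov}_{\hat\Pi}(S).\tag{3}$$

We study Algorithm 3 of [22] with prescribed step sizes $\eta_n\in(0,1]$. At iteration $n$ it runs an independent filter at $\phi=\theta_{n-1}$ and sets

$$\theta_n=\theta_{n-1}+\eta_nH^{-1}g.\tag{4}$$

If $H$ is singular or the step leaves $\Theta$, we set $\theta_n=\theta_{n-1}$. This convention plays no role in the limit.

### 2.4. Kingman's Coalescent

The coalescent with rate $\tau>0$ starts from the partition of $\mathbb N$ into singletons, and merges each pair of blocks at rate $\tau$ [9]. The time $t_k$ at which $k$ blocks remain is a sum of independent exponential variables with rates $\tau\binom i2$, $i>k$. The frequencies of these $k$ blocks, listed in random order, are uniform on the simplex.

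### 2.5. Two Results on Random Sums

Let $(A_n,B_n)$ be i.i.d. pairs of matrices and vectors with $\mathbb E\log^+\|A_1\|$ and $\mathbb E\log^+|B_1|$ finite. If $\lim n^{-1}\log\|A_n\cdots A_1\|<0$, then $z_n=A_nz_{n-1}+B_n$ converges in law to a limit that does not depend on $z_0$ [2, Theorem 1.1].

If $b_1,\dots,b_k\in\mathbb R^p$ all have norm at least $x$, and the signs are independent and fair, then $\sum_i\pm b_i$ lies in any given open ball of radius $x$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. This is Kleitman's theorem [10].

## 3. A Limit Law for the Derivative Estimates

**Assumption 1** (Contracting Simulator)**.** The sets $\Theta$ and $\mathcal X$ are bounded, open and convex. The functions $\psi$ and $\log p(y\mid x,\theta)$ are $C^3$ in $(\theta,x)$, with derivatives of orders one to three bounded uniformly in $\xi$ and $y$. Also $\|\partial_x\psi\|\le\rho$ for some $\rho\in(0,1)$.

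**Assumption 2** (Ergodic Data)**.** The law of the data sequence is absolutely continuous with respect to that of a stationary ergodic process.

Both assumptions hold from now on. We fix $\theta_\infty\in\Theta$. All statements hold for almost every data sequence, and probabilities refer to the seeds. Subtracting $\log p(y_t^*\mid x_0,\theta_\infty)$ from $l_t$ changes neither (1) nor (3), so we may take the $l_t$ uniformly bounded. In this section, positive constants $c,C$ do not depend on $t,T,J,\phi$ or the data.

### 3.1. Forgetting and Averaging

**Definition 1** (Local Functions)**.** Functions $f_t$ of $\xi_{1:t}$ are **local** if $|f_t|\le C$, and altering $\xi_{1:t-k}$ changes $f_t$ by at most $Ce^{-ck}$.

For $i\le3$, the derivative $\nabla^iX_t$ equals $\partial_x\psi\,\nabla^iX_{t-1}$ plus a polynomial in lower derivatives. Its coefficients are bounded, and are Lipschitz in $x$ when $i\le2$. Induction on $i$ shows that $l_t$, $\nabla l_t$ and $\nabla^2l_t$ are local and uniformly Lipschitz in $\theta$.

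Let $h_t$ be the density of $\Pi$ with respect to $\Pi_{t-1}$ on $\sigma(\xi_{1:t})$. Thus

$$h_t\propto\mathbb E_\mu\big[e^{l_t+\dots+l_T}\mid\xi_{1:t}\big],\qquad \Pi_{t-1}(h_t)=1.$$

The coupling in the next proof is that of Bressaud et al. [3].

**Lemma 1** (Forgetting)**.** *The functions $h_t$ are local and bounded away from zero. If $f_t$ is local, then for all $n$ and all $s\le t$,*

$$|\Pi_n(f_t\mid\xi_{1:s})-\Pi_n(f_t)|\le Ce^{-c(t-s)}.$$

*Proof.* Two trajectories started from $x,x'$ at time $s$ and driven by the same noise satisfy

$$\sum_{t\ge s}|l_t-l_t'|\le C|x-x'|.\tag{5}$$

So $\log h_t$ is a uniformly Lipschitz function of $X_t$, which proves the first claim.

Under $\Pi_n$, the conditional law of the future noise depends on the past only through the current state. If two pasts agree in their last $k\ge0$ entries, then by (5) the two conditional laws have densities within a factor $\exp(C\rho^k)$ of each other.

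Starting from any two states at time $s$, generate the two futures one entry at a time by maximal coupling. Count time $s$ as a disagreement. Given the history up to any disagreement, the wait $D$ until the next one satisfies

$$\mathbb P(D=k+1)\le C\rho^k,\qquad \mathbb P(D=\infty)\ge e^{-C/(1-\rho)}.$$

Hence $\mathbb E[e^{cD};D<\infty]\le1-c$ for some $c>0$. Summing over successive disagreements gives $\sum_ke^{ck}\,\mathbb P(\text{disagreement at }s+k)\le1/c$. The futures therefore agree after time $s+k$, except with probability $Ce^{-ck}$. Take $k=\lfloor(t-s)/2\rfloor$ and use the locality of $f_t$. □

Put $a_t=\Pi_{t-1}(h_t^2)$. The sum $\sum_t(a_t-1)/J$ is the usual first-order variance of $\log\hat{\mathcal L}$.

**Lemma 2** (Averages)**.** *There are a number $a\ge1$ and matrices $\mathcal I_c$ and $\mathcal I_m\succeq0$ such that, for every sequence $\phi_T\to\theta_\infty$ and every $s\in[0,1]$,*

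$$\frac1T\sum_{t\le sT}a_t\to sa,\qquad \frac1T\operatorname{Cov}_\Pi\Big(\sum_{t\le sT}\nabla l_t\Big)\to s\mathcal I_m,\qquad \Pi\big(|K/T-\mathcal I_c|\big)\to0.$$

*Proof.* Fix a lag $i\ge0$, and let $b_t$ be one of $a_t$, $\Pi(\nabla^2l_t)$ and $\operatorname{Cov}_\Pi(\nabla l_t,\nabla l_{t+i})$. For $i<k<t<T-k$, we claim that $b_t$ changes by at most $C_ie^{-ck}$ if the model is restarted from $x_0$ at time $t-k$ and given only the data $y^*_{t-k+1:t+k}$.

To remove the later data, note that on $\sigma(\xi_{1:t+i})$ the density of $\Pi$ with respect to $\Pi_{t+k}$ is $\Pi_{t+k}(h_{t+k+1}\mid\xi_{1:t+i})$. By Lemma 1 this is $1+O(e^{-c(k-i)})$. To remove the earlier data, apply the coupling of Lemma 1 from the states $X_{t-k}$ and $x_0$. For $a_t$, we use here that $h_t$ is, up to normalization, the same log-Lipschitz function of $X_t$ in both models. This proves the claim.

The truncated quantity is a bounded function of $2k$ consecutive observations, and is Lipschitz in $\phi$ with a constant depending only on $k$. By the ergodic theorem at $\theta_\infty$, its sum over $t\le sT$, divided by $T$, converges to $s$ times a constant. Letting $k\to\infty$ gives the same conclusion for $b_t$.

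Finally, Lemma 1 bounds covariances of local functions at lag $i$ by $Ce^{-ci}$. This lets us sum over lags, and shows that $K/T$ has variance $O(1/T)$ under $\Pi$. □

We call $\mathcal I_c$, $\mathcal I_m$ and $\mathcal I=\mathcal I_c-\mathcal I_m$ the complete, missing and observed information.

### 3.2. The Limiting Gradient and Hessian

**Definition 2** (Coalescent Mean and Covariance)**.** In a coalescent with rate $\tau$, let $d_{ij}$ be the time at which $i$ and $j$ merge, and put $\Gamma_{ij}=(1-d_{ij})_+$. Equivalently,

$$\Gamma=\int_0^1\sum_{b\text{ a block at time }s}\mathbf 1_b\mathbf 1_b^\top\,ds.\tag{6}$$

Given the tree, let $Z_1,Z_2,\dots\in\mathbb R^p$ be centered and jointly Gaussian with $\operatorname{Cov}(Z_i,Z_j)=\Gamma_{ij}I$. The sequence is exchangeable, so the sample mean $M^{(n)}$ and sample covariance $V^{(n)}$ of its first $n$ terms converge almost surely. We denote the limits by $M$ and $V$. For $\tau=0$ the $Z_i$ are independent, $M=0$ and $V=I$.

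These are the mean and covariance at time one of a Fleming–Viot process with Brownian mutation, started from $\delta_0$ [5, 7]. For every orthogonal $O$, the pair $(OM,OVO^\top)$ has the same law as $(M,V)$. Also

$$\operatorname{Cov}(M)=v(\tau)I,\qquad \mathbb EV=(1-v(\tau))I,\qquad v(\tau)=\mathbb E\Gamma_{12}=1-\frac{1-e^{-\tau}}{\tau}.\tag{7}$$

**Theorem 3** (Limit of the Derivative Estimates)**.** *Let $T\to\infty$ with $aT/J\to\tau\in[0,\infty)$ and $\phi=\phi_T\to\theta_\infty$. Then $\hat\Pi(K)/T\to\mathcal I_c$ in probability, and*

$$\Big(\frac{g-\nabla\ell(\phi)}{\sqrt T},\ \frac HT\Big)\Rightarrow\Big(\mathcal I_m^{1/2}M,\ \ \mathcal I_c-\mathcal I_m^{1/2}V\mathcal I_m^{1/2}\Big).$$

*Proof.* We write $o(1)$ for random variables whose $L^1$ norms tend to zero uniformly in $t\le T$. Note that $1/J=O(1/T)$.

**Step 1: A martingale form of the score.** Let $m_t=\Pi(S\mid\xi_{1:t})-\Pi(S)$, so that $m_0=0$ and $m_T=S-\nabla\ell(\phi)$. Then

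$$m_t=\sum_{n\le t}\{\nabla l_n-\Pi(\nabla l_n)\}+\sum_{t<n\le T}\{\Pi(\nabla l_n\mid\xi_{1:t})-\Pi(\nabla l_n)\}.$$

Term $n$ of the second sum is $O(e^{-c(n-t)})$ by Lemma 1. By (5) and locality, it changes by $O(e^{-ck})$ when $\xi_{1:t-k}$ is altered. Summing the smaller of the two bounds shows that the second sum is local. Hence $\Delta_t=m_t-m_{t-1}$ is local. With $Q_t=\Pi(\Delta_t\Delta_t^\top)$, orthogonality of martingale increments and Lemma 2 give

$$\frac1T\sum_{t\le sT}Q_t\to s\mathcal I_m.\tag{8}$$

**Step 2: Local functions decouple from the score.** Put $e_t(u)=\exp(iu^\top m_t/\sqrt T)$. For local $f_t$ and fixed $u$, we claim that

$$\Phi_t\big(f_te_t(u)\big)=\Pi_{t-1}(f_t)\,\Phi_t\big(e_t(u)\big)+o(1).\tag{9}$$

We may assume $\Pi_{t-1}(f_t)=0$. Fix $k$ and put $s=(t-k)_+$. Replacing $e_t$ by $e_s$ costs $O(k/\sqrt T)$. By (2) and conditional Jensen's inequality, replacing $\Phi_t$ by $\Phi_{s,t}$ costs $O_k(J^{-1/2})$ in $L^1$.

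Now $\Phi_{s,t}$ is a mixture of the laws $\Pi_{t-1}(\cdot\mid\xi_{1:s})$. Under each of them $e_s$ is constant, and $f_t$ has mean $O(e^{-ck})$ by Lemma 1 (mean zero if $s=0$). Letting $T\to\infty$ and then $k\to\infty$ proves (9).

**Step 3: One filtering step.** Put $\chi_0=1$ and

$$\chi_t(u)=\frac{\hat\pi_t(h_te_t(u))}{\hat\pi_t(h_t)},\qquad \tilde\chi_t(u)=\frac{\Phi_t(h_te_t(u))}{\Phi_t(h_t)}.$$

Under the law proportional to $h_t\Phi_t$, the path $\xi_{1:t-1}$ has law proportional to $h_{t-1}\hat\pi_{t-1}$, and $\xi_t$ has conditional law $\Pi(\cdot\mid\xi_{1:t-1})$. So $\Delta_t$ has conditional mean zero, and Taylor's theorem gives

$$\tilde\chi_t(u)-\chi_{t-1}(u)=-\frac{\Phi_t\big(h_t(u^\top\Delta_t)^2e_t(u)\big)}{2T\,\Phi_t(h_t)}+O(T^{-3/2}).\tag{10}$$

In particular, the left side is $O(1/T)$. Applying (9) with $f_t=h_t$ shows that $\Phi_t(h_t)=1+o(1)$ and $\Phi_t(e_t(u))=\chi_{t-1}(u)+o(1)$. Thus (9) becomes

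$$\Phi_t\big(f_te_t(u)\big)=\Pi_{t-1}(f_t)\,\chi_{t-1}(u)+o(1).\tag{11}$$

The sampling error is $\chi_t(u)-\tilde\chi_t(u)=\alpha_t(u)/(1+\beta_t)$, where

$$\alpha_t(u)=\frac{\hat\pi_t\big(h_t\{e_t(u)-\tilde\chi_t(u)\}\big)}{\Phi_t(h_t)},\qquad \beta_t=\frac{\hat\pi_t(h_t)}{\Phi_t(h_t)}-1.$$

Given $\mathcal F_{t-1}$, both are averages of $J$ independent, bounded, centered variables, and $1+\beta_t\ge c$. The sampling error therefore equals $\alpha_t-\alpha_t\beta_t$ up to $O(J^{-3/2})$ in $L^1$. By (11) with $f_t=h_t^2$,

$$J\,\mathbb E[\alpha_t(u)\beta_t\mid\mathcal F_{t-1}]=\frac{\Phi_t\big(h_t^2\{e_t(u)-\tilde\chi_t(u)\}\big)}{\Phi_t(h_t)^2}=o(1),$$

$$J\,\mathbb E[\alpha_t(u)\alpha_t(u')\mid\mathcal F_{t-1}]=a_t\{\chi_{t-1}(u+u')-\chi_{t-1}(u)\chi_{t-1}(u')\}+o(1).$$

Write $D_t=\chi_t-\chi_{t-1}$. Combining these identities with (10) and (11), we obtain $\mathbb E|D_t(u)|^3=O(T^{-3/2})$ and

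$$\begin{aligned}
\mathbb E[D_t(u)\mid\mathcal F_{t-1}]&=-\frac{u^\top Q_tu}{2T}\,\chi_{t-1}(u)+\frac{o(1)}T,\\
\mathbb E[D_t(u)D_t(u')\mid\mathcal F_{t-1}]&=\frac{a_t}J\{\chi_{t-1}(u+u')-\chi_{t-1}(u)\chi_{t-1}(u')\}+\frac{o(1)}T.
\end{aligned}\tag{12}$$

**Step 4: Samples from the filter.** For $\mathbf u=(u_1,\dots,u_n)$, let $\varphi_t(\mathbf u)=\mathbb E\prod_k\chi_t(u_k)$. Let $\mathbf u^{jk}$ be the list in which $u_j$ and $u_k$ are replaced by their sum. Expanding the product and using (12),

$$\varphi_t(\mathbf u)-\varphi_{t-1}(\mathbf u)=-\sum_k\frac{u_k^\top Q_tu_k}{2T}\varphi_{t-1}(\mathbf u)+\frac{a_t}J\sum_{j<k}\{\varphi_{t-1}(\mathbf u^{jk})-\varphi_{t-1}(\mathbf u)\}+o(1/T).$$

The increments are $O(1/T)$, so every subsequence of the functions $s\mapsto\varphi_{\lfloor sT\rfloor}$ has a further subsequence converging uniformly to a continuous limit. By Lemma 2 and (8), each limit solves

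$$\partial_s\varphi(\mathbf u)=-\frac12\sum_ku_k^\top\mathcal I_mu_k\,\varphi(\mathbf u)+\tau\sum_{j<k}\{\varphi(\mathbf u^{jk})-\varphi(\mathbf u)\},\qquad \varphi|_{s=0}=1.$$

This is a finite linear system. By the Feynman–Kac formula for the coalescent on $\{1,\dots,n\}$ and by (6), its unique solution at $s=1$ is

$$\mathbb E\exp\Big(-\frac12\sum_{j,k}\Gamma_{jk}\,u_j^\top\mathcal I_mu_k\Big).$$

Since $h_T\propto e^{l_T}$, the function $\chi_T$ is the characteristic function of $m_T/\sqrt T$ under $\hat\Pi$. Thus $n$ conditionally independent draws of $m_T/\sqrt T$ from $\hat\Pi$ converge jointly in law to $(\mathcal I_m^{1/2}Z_k)_{k\le n}$.

**Step 5: Means and covariances.** Telescoping gives $\hat{\mathcal L}/\mathcal L=\prod_t(1+\beta_t)$. Since $\log(1+\beta_t)=\beta_t+O(\beta_t^2)$,

$$\mathbb E\big|\log(\hat{\mathcal L}/\mathcal L)\big|\le C\big(\sqrt{T/J}+T/J\big)=O(1).$$

Together with (2), this shows that $\hat\Pi(F_T)=O_P(\Pi(F_T))$ for nonnegative $F_T$. Taking $F_T=|K/T-\mathcal I_c|$ proves the first claim.

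Under $\Pi$, the martingale $m_t$ has bounded increments, so $\Pi(|m_T|^4)=O(T^2)$. Hence $\hat\Pi(|m_T/\sqrt T|^4)=O_P(1)$. The sample mean and covariance of the $n$ draws in Step 4 are therefore within $O_P(n^{-1/2})$ of $(g-\nabla\ell)/\sqrt T$ and $\operatorname{Cov}_{\hat\Pi}(S)/T$, uniformly in $T$. Let $T\to\infty$ and then $n\to\infty$. □

**Remark:** By (7), the limit law corresponds to a gradient variance of $Tv(\tau)\mathcal I_m$. For small $\tau$ this is about $aT^2\mathcal I_m/(2J)$, in agreement with [20]. For large $\tau$ it saturates at $T\mathcal I_m$, the value for a single draw from the posterior.

## 4. Properties of the Limiting Hessian

Newton's method inverts the Hessian, so we need control of its density. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with Frobenius norm $|\cdot|$ and dimension $p'=p(p+1)/2$. Put

$$W=(V-I)/\sqrt\tau\quad(0<\tau\le1),\qquad W=\tau V\quad(\tau>1).$$

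Let $G$ be the centered Gaussian matrix in $\mathbb S$ with $\mathbb Ee^{i\operatorname{tr}(\zeta G)}=e^{-|\zeta|^2/3}$. Constants in this section do not depend on $\tau$.

**Lemma 4** (Density of the Covariance)**.** *The matrix $W$ has a smooth density $w_\tau$, and for every $q$,*

$$w_\tau(A)+|\nabla w_\tau(A)|\le C_q(1+|A|)^{-q}.\tag{13}$$

*As $\tau\to0$, this density and its gradient converge uniformly to those of $G$.*

*Proof.* Restrict $\Gamma$ to its first $n$ rows and columns, and let $\bar\Gamma$ be the average of its entries. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of the compression of $\Gamma/n$ to vectors with sum zero. They interlace the eigenvalues of $\Gamma/n$, and

$$\sum_k\lambda_k=1-\bar\Gamma,\qquad \sum_k\lambda_k^2\le\bar\Gamma.$$

Given the tree, $V^{(n)}$ has the law of $\sum_k\lambda_kZ_k'Z_k'^\top$ with independent standard Gaussian vectors $Z_k'$. Therefore

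$$\mathbb E\big[e^{i\operatorname{tr}(\zeta V^{(n)})}\mid\text{tree}\big]=\prod_k\det(I-2i\lambda_k\zeta)^{-1/2},\tag{14}$$

which has modulus at most $\prod_k(1+4\lambda_k^2|\zeta|^2)^{-1/4}$.

**Moments.** Let $\tau\le1$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|V^{(n)}-I|^{2q}\le C_q\mathbb E\bar\Gamma^q$. As $n\to\infty$, the last expectation tends to $\mathbb E\prod_{i\le q}\Gamma_{2i-1,2i}$. This is at most the probability of $q$ or more mergers among $2q$ lines by time one, which is $O(\tau^q)$.

For $\tau>1$, Jensen's inequality gives $\mathbb E|V|^q\le\mathbb E|Z_1-Z_2|^{2q}\le C_q\mathbb Ed_{12}^q=O(\tau^{-q})$. So every moment of $W$ is bounded uniformly in $\tau$.

**Fourier decay.** Fix an integer $k\ge16\max(1,1/\tau)$. Each of the following events fails with probability at most $Ce^{-ck}$.

1. We have $t_k\le1/2$. Indeed, $\mathbb Ee^{\tau k^2t_k/4}=\prod_{i>k}\big(1-\frac{k^2}{2i(i-1)}\big)^{-1}\le e^k$, and $\tau k^2/8\ge2k$.
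2. At most $k/8$ mergers occur in the interval of length $1/(16\tau k)$ following $t_k$. Their number is dominated by a Poisson variable with mean $k/32$.
3. At least $3k/4$ of the blocks at time $t_k$ have frequency above $1/(16k)$. To see this, write the frequencies as $E_i/\sum_jE_j$ with standard exponential $E_i$. It suffices that $\sum_jE_j\le2k$ and that at least $3k/4$ of the $E_i$ exceed $1/8$.

When all three hold, at least $k/2$ disjoint blocks have frequency above $1/(16k)$ and persist for time $1/(16\tau k)$ within $[0,1]$. By (6) and interlacing, for all large $n$ at least $k/4$ of the $\lambda_j$ are then at least $1/(256\tau k^2)$. Hence

$$\mathbb E\Big|\mathbb E\big[e^{i\operatorname{tr}(\zeta V)}\mid\text{tree}\big]\Big|\le Ce^{-ck}+\Big(1+\frac{c|\zeta|^2}{\tau^2k^4}\Big)^{-k/16}.$$

We deduce that

$$\mathbb E\Big|\mathbb E\big[e^{i\operatorname{tr}(\zeta W)}\mid\text{tree}\big]\Big|\le C\exp(-c|\zeta|^{1/2}).\tag{15}$$

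It is enough to treat $|\zeta|\ge256$. For $\tau>1$, replace $\zeta$ by $\tau\zeta$ and take $k=\lceil|\zeta|^{1/2}\rceil$. For $\tau\le1$, replace $\zeta$ by $\zeta/\sqrt\tau$ and take $k=\lceil\max(16/\tau,\ |\zeta|^{1/2}\tau^{-3/4})\rceil$. If the second entry of the maximum is larger, the bound is $Ce^{-ck}$. Otherwise $\tau|\zeta|^2\le16^4$, and the bound is $Ce^{-c|\zeta|^2}$.

By Fourier inversion, $w_\tau$ exists and each of its derivatives is bounded uniformly in $\tau$. Since $w_\tau$ is bounded and Lipschitz, the unit ball around $A$ has probability at least $c\,w_\tau(A)^{p'+1}$. The moment bounds then give (13) for $w_\tau$. For its gradient, use $|\nabla w_\tau|^2\le2\|\nabla^2w_\tau\|_\infty w_\tau$, which holds because $w_\tau\ge0$.

**The Gaussian limit.** We have $-\frac12\log(1-2ix)=ix-x^2+O(|x|^3)$ on $\mathbb R$. By (14), the conditional characteristic function of $(V^{(n)}-I)/\sqrt\tau$ therefore differs from $e^{-|\zeta|^2/3}$ by at most

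$$C_\zeta\Big(\frac{\bar\Gamma}{\sqrt\tau}+\Big|\frac{\sum_k\lambda_k^2}{\tau}-\frac13\Big|+\frac{\sum_k\lambda_k^3}{\tau^{3/2}}\Big).\tag{16}$$

Let $b_j=\operatorname{tr}\big((\Gamma/n)^j\big)$. Interlacing gives $\sum_k\lambda_k^3\le b_3$ and $0\le b_2-\sum_k\lambda_k^2\le b_3^{2/3}$. As $n\to\infty$,

$$\begin{aligned}
\mathbb E\bar\Gamma&\to\mathbb E\Gamma_{12}=O(\tau),&\mathbb Eb_3&\to\mathbb E\Gamma_{12}\Gamma_{23}\Gamma_{31}=O(\tau^2),\\
\mathbb Eb_2&\to\mathbb E\Gamma_{12}^2=\tau/3+O(\tau^2),\qquad&\mathbb Eb_2^2&\to\mathbb E\Gamma_{12}^2\Gamma_{34}^2=\tau^2/9+O(\tau^3).
\end{aligned}$$

For the last estimate, three mergers among four lines by time one have probability $O(\tau^3)$. Otherwise the only contribution comes from the mergers $\{1,2\}$ and $\{3,4\}$, whose times have joint density $\tau^2(1+O(\tau))$ on $[0,1]^2$.

The expectation of (16) is thus $O(\tau^{1/3})$ in the limit $n\to\infty$. Dominated convergence in the inversion formula, justified by (15), completes the proof. □

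## 5. The Limiting Newton Recursion

**Assumption 3** (Regular Maximum)**.** There are points $\hat\theta_T\to\theta_\infty$ with $\nabla\ell(\hat\theta_T)=0$, and both $\mathcal I$ and $\mathcal I_m$ are positive definite.

Under this assumption, define the ratio of missing to observed information by $R=\mathcal I^{-1/2}\mathcal I_m\mathcal I^{-1/2}$. Let $(M_n,V_n)$ be independent copies of $(M,V)$, and consider

$$z_n=(I-\eta_nN_n^{-1})z_{n-1}+\eta_nN_n^{-1}R^{1/2}M_n,\qquad N_n=I+R-R^{1/2}V_nR^{1/2}.\tag{17}$$

The matrix $N_n$ equals $I$ when $\tau=0$, and is almost surely invertible when $\tau>0$ by Lemma 4.

**Proposition 5** (Limit of the Newton Iterates)**.** *Under Assumptions 1–3, let $aT/J\to\tau\in[0,\infty)$ and $\sqrt T\,\mathcal I^{1/2}(\theta_0-\hat\theta_T)\to z_0$. Then for every $n$, the iterates (4) satisfy*

$$\sqrt T\,\mathcal I^{1/2}(\theta_n-\hat\theta_T)\Rightarrow z_n,\qquad \ell(\hat\theta_T)-\ell(\theta_n)\Rightarrow|z_n|^2/2.$$

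*Proof.* By (1) and Lemma 2, $-\nabla^2\ell/T\to\mathcal I$ uniformly on any sequence of balls shrinking to $\theta_\infty$. If $\sqrt T\,\mathcal I^{1/2}(\phi_T-\hat\theta_T)\to z$, it follows that $\mathcal I^{-1/2}\nabla\ell(\phi_T)/\sqrt T\to-z$.

Write $\mathcal I^{-1/2}\mathcal I_m^{1/2}=R^{1/2}O$ with $O$ orthogonal. Theorem 3 and the orthogonal invariance of $(M,V)$ give

$$\Big(\frac{\mathcal I^{-1/2}g}{\sqrt T},\ \frac{\mathcal I^{-1/2}H\mathcal I^{-1/2}}{T}\Big)\Rightarrow\big(R^{1/2}M_1-z,\ N_1\big).$$

So one rescaled step from $\phi_T$ converges in law to one step of (17) from $z$. This holds for every such sequence $\phi_T$, and the filters use independent seeds. The first claim follows by induction and the extended continuous mapping theorem. The second follows from Taylor's theorem. □

**Remark:** At $\tau=0$, (17) is Newton's method with exact derivatives. As $\tau\to\infty$, we have $V\to0$ and $M\Rightarrow\mathcal N(0,I)$. With $\eta_n=1$, the recursion then becomes the Gaussian autoregression known to describe stochastic EM [17]. With few particles, the collapse of the genealogy replaces the observed information by the larger complete information, and this damps the steps.

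## 6. Stability Analysis of Newton Steps

For a unit vector $u$ and $\epsilon\in(0,1]$, the effect of one step is measured by

$$F(N)=\log|(I-\epsilon N^{-1})u|,\qquad N\in\mathbb S.$$

Let $\nu_i$ be the eigenvalues of $N$, and let $u_i$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis. Put $b_i=\log|1-\epsilon/\nu_i|$. Then $F=\frac12\log\sum_iu_i^2e^{2b_i}$, and we split it as

$$F=F_1+F_2,\qquad F_1=\sum_iu_i^2b_i,\qquad 0\le F_2\le\sum_ib_i^2.\tag{18}$$

The two bounds on $F_2$ follow from Jensen's inequality and Hoeffding's lemma. The term $F_2$ vanishes when $p=1$, and is the source of instability otherwise.

### 6.1. Bounding a Single Step

For a $C^1$ function $f$ on $\mathbb S$, let $\|f\|_*=\sup_N(1+|N|)^{p'+1}(|f(N)|+|\nabla f(N)|)$.

**Lemma 6** (Continuity in the Density)**.** *There is a constant $C$ depending only on $p$ such that*

$$\Big|\int Ff\,dN\Big|+\int F^2|f|\,dN\le C\epsilon\|f\|_*.$$

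*Proof.* Integrate first along a line $N=N_0+xI$ with $\operatorname{tr}N_0=0$, and write $f(x)$ for the restriction of $f$. On this line the $u_i$ are constant, and $\nu_i=\nu_i^0+x$. The function $\log|1-1/x|$ is square integrable on $\mathbb R$, so $\int b_i^2\,dx=C\epsilon$. Since both $F_2$ and $F^2$ are at most $\sum_ib_i^2$, each contributes at most $C\epsilon\sup_x|f(x)|$.

For $F_1$, let $U(y)=\int\log|y-x|\,f(x)\,dx$. Then

$$\int b_if\,dx=U(\epsilon-\nu_i^0)-U(-\nu_i^0),\qquad U'(y)=\int_0^\infty\frac{f(y-s)-f(y+s)}{s}\,ds.\tag{19}$$

Hence $|U'|\le2\sup|f'|+\int|f|\,dx$. The whole line thus contributes at most $C\epsilon\|f\|_*(1+|N_0|)^{-p'}$. This is integrable over $N_0$, which ranges over a space of dimension $p'-1$. □

### 6.2. Expansion in Two or More Dimensions

**Lemma 7** (Centered Hessian Noise Expands)**.** *Let $p\ge2$, and let $L$ be positive definite with $I\preceq L^2\preceq\kappa I$. There are $c,\epsilon_0>0$, depending only on $p$ and $\kappa$, such that $\mathbb EF(LGL)\ge c\epsilon$ for every unit vector $u$ and every $\epsilon\le\epsilon_0$.*

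*Proof.* The law of $N=LGL$ is invariant under $N\mapsto-N$. In $\mathbb EF_1$ we may therefore replace $b_i$ by the average of $\log|1-\epsilon/\nu_i|$ and $\log|1+\epsilon/\nu_i|$. The first difference of $U$ in (19) becomes a second difference, which is at most $\epsilon^2\sup|U''|$ in absolute value. We bound $U''$ as we bounded $U'$, with the Gaussian density replaced by its derivative along the line. This gives $|\mathbb EF_1|\le C\epsilon^2$.

Now consider the matrices with

$$\nu_1\in[\epsilon/4,\epsilon/3],\qquad \nu_2,\dots,\nu_p\in[2,3],\qquad u_1^2\in[1/4,3/4].$$

For these, $b_1\in[\log2,\log3]$ and the other $b_i$ lie in $[-\log2,0]$. Strict convexity and compactness give $F_2\ge c$ on this set.

Lebesgue measure on $\mathbb S$ is proportional to $\prod_{i<j}|\nu_i-\nu_j|\,d\nu\,dO$, where $dO$ is Haar measure on the eigenbasis. As $p\ge2$, the set has measure at least $c\epsilon$. The density of $LGL$ is bounded below on it, and $F_2\ge0$ everywhere. Hence $\mathbb EF\ge c\epsilon-C\epsilon^2$. □

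This explains why damping fails. A step of size $\epsilon$ meets an eigenvalue of size $\epsilon$ with probability of order $\epsilon$, and then distorts the error by a factor of order one. The resulting expansion is first order in the step size, just as the intended contraction is.

### 6.3. Contraction in One Dimension

**Lemma 8** (Monotone Potential)**.** *Let $p=1$ and $\tau>0$. Then $U(y)=\mathbb E\log|y-V|$ is continuously differentiable, and $U'(y)>0$ for $y>1$.*

*Proof.* By Lemma 4 and the Fourier form of the Hilbert transform in (19),

$$U'(y)=\int_0^\infty\mathbb E\sin\big(t(y-V)\big)\,dt.$$

By (15), this is continuous in $y$ and may be computed conditionally on the tree.

Fix the tree. Along a subsequence of $n$, each eigenvalue in (14) converges to a limit, again denoted $\lambda_k$, and their sum converges to some $\bar\lambda\le1$. The $k$th eigenvalue is always at most $1/k$. Dominated convergence in (14) therefore gives $\mathbb E[e^{it(y-V)}\mid\text{tree}]=A(t)e^{i\alpha(t)}$, where

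$$A(t)=\prod_k(1+4\lambda_k^2t^2)^{-1/4},\qquad \alpha(t)=(y-\bar\lambda)t+\sum_k\Big(\lambda_kt-\frac12\arctan(2\lambda_kt)\Big).$$

By (15), $A$ is almost surely integrable, so it decreases strictly to zero. For $y>1$, the derivative $\alpha'$ is positive and nondecreasing. Hence

$$\int_0^\infty A\sin\alpha\,dt=\int_0^\infty\frac{A}{\alpha'}\sin\alpha\,d\alpha>0,$$

because the integrals over successive half-periods alternate in sign and decrease strictly in size. □

### 6.4. The Unstable Range

**Definition 3** (Stability)**.** The recursion (17) is **stable** if, for every constant step size $\eta\in(0,1]$, the iterates converge in law to a limit that does not depend on $z_0$. It **diverges at rate** $\gamma>0$ if, for every $z_0$ and every deterministic schedule $\eta_n\in(0,1]$ with $s_n=\eta_1+\dots+\eta_n\to\infty$,

$$\mathbb P\big(|z_n|\ge e^{\gamma s_n}\big)\to1.$$

**Theorem 9** (Stability of Newton Steps)**.** *Suppose $rI\preceq R\preceq\kappa rI$ with $r>0$. There is a constant $C_0$, depending only on $p$ and $\kappa$, such that:*

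*(a) If $\tau\ge C_0$, the recursion is stable.*

*(b) If $p\ge2$ and $C_0/r^2\le\tau\le1/C_0$, it diverges at rate $1/(C_0r\sqrt\tau)$.*

*(c) If $\tau\le1/(C_0(1+r)^2)$, it is stable.*

*(d) If $p=1$, it is stable for every $\tau$ and $r$.*

*Proof.* The case $\tau=0$ is immediate, so let $\tau>0$. Write (17) as $z_n=A_nz_{n-1}+B_n$, and put $L=(R/r)^{1/2}$. By Lemmas 4 and 6,

$$\sup_{|u|=1}\mathbb E(\log|A_nu|)^2\le C_{\tau,R}\,\eta_n.\tag{20}$$

**A criterion for stability.** Suppose the step size is constant and $\sup_{|u|=1}\mathbb E\log|A_1u|<0$. For fixed $u$, the quantity $\log|A_n\cdots A_1u|$ is a sum of increments with uniformly negative conditional means and bounded conditional variances. The martingale strong law, applied to each basis vector, gives $\lim n^{-1}\log\|A_n\cdots A_1\|<0$.

The logarithmic moment conditions of Section 2.5 follow from (20) and the identity $B_1=(I-A_1)R^{1/2}M_1$. So it suffices to check that the supremum is negative for each $\eta$.

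**Parts (a) and (c).** In both cases $A_1=I-\epsilon N^{-1}$, where $N=D-\delta LWL$ and $I\preceq D\preceq\kappa I$. Explicitly,

$$\text{(a)}\quad D=\frac{I+R}{1+r},\quad\delta=\frac{r}{(1+r)\tau},\quad\epsilon=\frac{\eta}{1+r};\qquad\quad\text{(c)}\quad D=I,\quad\delta=r\sqrt\tau,\quad\epsilon=\eta.$$

Taking $C_0$ large makes $\delta$ as small as we wish.

Let $f$ be the density of $N$. Using a fixed smooth cutoff centered at $D$, split it into nonnegative parts $f_1+f_2$, supported on $|N-D|\le1/4$ and $|N-D|\ge1/8$ respectively. By (13), $\|f_2\|_*\to0$ and $\int f_1\to1$ as $\delta\to0$, uniformly in $\tau$, $D$ and $L$.

On the support of $f_1$ the eigenvalues of $N$ lie in $[3/4,2\kappa]$, so $F\le-\epsilon/(2\kappa)$ there. Lemma 6 now gives, for small $\delta$,

$$\mathbb EF\le-\frac{\epsilon}{2\kappa}\int f_1+C\epsilon\|f_2\|_*\le-\frac{\epsilon}{4\kappa}.$$

**Part (d).** Here $R$ is a positive number. With $y=1+1/R$, we have $N_1=R(y-V_1)$ and

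$$\mathbb E\log|A_1|=U(y-\eta/R)-U(y).$$

Since $y-\eta/R\ge1$, this is negative by Lemma 8.

**Part (b).** Put $\delta=r\sqrt\tau$. Then $A_n$ has the law of $I-\epsilon N^{-1}$, where

$$\epsilon=\eta_n/\delta,\qquad N=\delta^{-1}I-LWL.$$

By Lemma 4, as $\tau\to0$ and $\delta\to\infty$, the density of $N$ converges in $\|\cdot\|_*$ to that of $LGL$, uniformly in $L$. We have $\tau\le1/C_0$ and $\delta\ge\sqrt{C_0}$. For large $C_0$, Lemmas 6 and 7 therefore give

$$\inf_{|u|=1}\mathbb E\log|A_nu|\ge2\gamma\eta_n,\qquad\gamma=c/\delta,\tag{21}$$

for all $\eta_n\in(0,1]$, with $c$ depending only on $p$ and $\kappa$.

We next check that $B_i\ne0$ almost surely. Given the tree, $M$ is Gaussian with covariance $(\lim_n\bar\Gamma)I$. The number $k$ of blocks at time $1/2$ is finite, and (6) gives $\bar\Gamma\ge1/(2k)$. So $M\ne0$ almost surely.

For fixed $i$, put $B_{i,n}=A_n\cdots A_{i+1}B_i$. By (20) and (21), $\log|B_{i,n}|$ is at least $\log|B_i|+2\gamma(s_n-s_i)$ plus a martingale with variance $O(s_n)$. Chebyshev's inequality gives $\mathbb P(|B_{i,n}|\ge e^{\gamma s_n})\to1$.

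It remains to exclude cancellation in

$$z_n=A_n\cdots A_1z_0+\sum_{i\le n}B_{i,n}.$$

The pair $(-M,V)$ has the same law as $(M,V)$. We may therefore attach independent fair signs to $B_{1,n},\dots,B_{k,n}$ without changing the law of $z_n$. Conditioning on everything except these signs, Kleitman's theorem gives

$$\limsup_n\mathbb P\big(|z_n|<e^{\gamma s_n}\big)\le k^{-1/2}.$$

Since $k$ is arbitrary, the recursion diverges at rate $\gamma$. Finally, enlarge $C_0$ so that $1/C_0\le c$. □

Combining part (b) with Proposition 5 gives a statement about the algorithm itself. With $\gamma=1/(C_0r\sqrt\tau)$, and even when $\theta_0=\hat\theta_T$,

$$\lim_{n\to\infty}\ \liminf_{T\to\infty}\ \mathbb P\big(\ell(\hat\theta_T)-\ell(\theta_n)>e^{\gamma s_n}\big)=1.$$

### 6.5. Removing the Unstable Range

Replacing $H$ by $\hat\Pi(K)$ in (4) gives a particle version of the EM gradient algorithm of Lange [14]. It is computed by differentiating the weighted average of $\sum_tl_t$ twice with the final weights held fixed, so it remains plug-and-play.

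**Proposition 10** (Dropping the Covariance Term)**.** *With this change, Proposition 5 holds with $N_n=I+R$. The limiting recursion is stable for all $\tau$, $p$ and $R$. If $r_1,\dots,r_p$ are the eigenvalues of $R$, its stationary mean loss of log-likelihood is*

$$\mathbb E\frac{|z|^2}{2}=\frac{\eta\,v(\tau)}2\sum_{i=1}^p\frac{r_i}{2+2r_i-\eta}\le\frac{p\,\eta\,v(\tau)}4.$$

*Proof.* The first claim follows as before, using $\hat\Pi(K)/T\to\mathcal I_c$. In an eigenbasis of $R$, coordinate $i$ is an autoregression with coefficient $1-\eta/(1+r_i)\in(0,1)$. By (7), its innovations are centered with variance $\eta^2r_iv(\tau)/(1+r_i)^2$. Summing the stationary variances gives the formula. □

Since $v$ is increasing and less than one, this loss decreases as particles are added and never exceeds $p/4$. The price is a slow contraction when $R$ is large.

## 7. An Example

Let $p\ge2$, $\rho\in(0,1)$ and $\sigma>0$, and consider

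$$X_t=\rho X_{t-1}+\theta+\xi_t,\qquad Y_t=X_t+\sigma\varepsilon_t,\qquad X_0=0.$$

The coordinates of $\xi_t$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and those of $\varepsilon_t$ are independent and standard logistic. These two location families have Fisher information $\pi^2$ and $1/3$. Take $\Theta=(-1,1)^p$ and $\mathcal X=\frac2{1-\rho}\Theta$, and generate the data at $\theta_\infty=0$.

Assumption 1 holds. By (5), the likelihood ratio between the data and their stationary version is bounded uniformly in $T$, which gives Assumption 2.

Averaging Lemma 2 over the data identifies $\mathcal I$ as the limiting Fisher information per observation, and gives

$$\mathcal I_c=\frac{I}{3\sigma^2(1-\rho)^2}.$$

The coordinates are independent and identically distributed, so $\mathcal I$ is also a multiple of the identity. It is positive by the Cramér–Rao inequality for $\sum_tY_t$, whose mean has derivative of order $T$ and whose variance is $O(T)$. The law of the observations given the states does not involve $\theta$, so $\mathcal I\preceq\pi^2I$.

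The score at zero is a martingale with variance $O(T)$, and is therefore $o(T)$ almost surely. Since $-\nabla^2\ell/T\to\mathcal I$ uniformly on shrinking balls, there are local maximizers $\hat\theta_T\to0$. Thus $R=rI$ with

$$r\ge\frac{1}{3\pi^2\sigma^2(1-\rho)^2}-1.$$

When $\sigma(1-\rho)$ is small enough, Assumption 3 holds and all three ranges of Theorem 9 are nonempty. The unstable range then spans a factor $r^2/C_0^2$ in the number of particles. Precise measurements or persistent dynamics make this factor arbitrarily large.

## 8. Discussion

We have shown that:

1. For $J$ proportional to $T$, the AD gradient and Hessian have an explicit, jointly random limit, in which the particle number enters only through $\tau$.
2. The resulting Newton recursion passes from stochastic EM to exact Newton steps as particles are added.
3. With at least two parameters and enough missing information, it diverges along the way, on a range whose ends are determined up to constants.
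4. Omitting the covariance term restores stability for every $\tau$.

### 8.1. Obstacles and Limitations

The limit $T\to\infty$ is taken before the number of iterations grows. The divergence is therefore an escape from the $T^{-1/2}$ neighborhood of the maximum, and we do not describe the iterates once they are far from it. We also do not treat $J=o(T)$.

Assumption 1 excludes the Gaussian models used in the experiments of [22]. Those experiments also use a line search, whereas our step sizes are prescribed. Theorem 9 does not apply to line search or to the clipped Hessians of [23]. It shows that annealing cannot take the place of such safeguards. We have not computed $C_0$, and we report no simulations.

### 8.2. Future Work

It is open whether the unstable values of $\tau$ form a single interval, and how they depend on $p$. It would also be useful to extend Theorem 3 to systematic resampling, which is used in the numerical work of [23].
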